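# A Multi-class Linear Learning Algorithm with an Asymptotically Optimal Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Volumetric Committee, a deterministic polynomial-time algorithm for learning a linear-max function of $n$ sub-experts with margin $\delta$. Mesterharm's Committee algorithm makes at most $2\ln(n)/\delta^2$ mistakes on this problem. The new algorithm makes at most $(2+o(1))\ln(n\delta^2)/\delta^2$ mistakes as $n\delta^2\to\infty$, and its bound is within a constant factor of optimal for every margin and every number of sub-experts and classes. We prove lower bounds showing that the algorithm has the best possible leading constant among deterministic learners whenever $n\delta^2\to\infty$. We also find the exact leading term of the optimal mistake bound whenever $n\delta^2\to0$. The algorithm's guarantees carry over to problems described by attributes.

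## 1 Introduction

This paper gives a new algorithm for combining sub-experts in the on-line mistake-bounded model [Lit89]. On each trial, each of $n$ sub-experts supplies a distribution over $k$ classes. The learner names a class and is then shown the correct one. We assume that some fixed weighted vote of the sub-experts always favors the correct class by at least $\delta$. Mesterharm [Mes99] showed that a multiplicative algorithm, Committee, then makes at most $2\ln(n)/\delta^2$ mistakes.

We show that the right logarithm is $\ln(n\delta^2)$. Multiplicative updates pay the full $\ln n$ when the target concentrates its weight on a few sub-experts. Only $1/\delta^2$ sub-experts can have weight above $\delta^2$, however, and a small number of weights can be learned faster by cutting planes. The obstacle is that the learner does not know which sub-experts these are. Our algorithm, Volumetric Committee, does not search for them. It minimizes a single convex potential that acts like entropy on small weights and like a volumetric barrier on large ones.

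For $\delta=n^{-c}$ with $0<c<1/2$, the new bound is $1-2c+o(1)$ times that of Committee. For $\delta=n^{-1/2}$, it is $O(n)$ in place of $2n\ln n$. Section 3 gives the algorithm and its analysis. Section 4 proves matching lower bounds, and section 5 treats attributes.

## 2 Previous work

Committee belongs to the Winnow family [Lit89]. For multiplicative updates it is known that $\delta^2/2$ can be sharpened to a binary relative entropy. Freund and Schapire [FS99] give this form for repeated games and show that it is optimal when the margin is fixed and $n\to\infty$. Klein and Young [KY15] prove related lower bounds of order $\ln(n)/\delta^2$ for packing and covering algorithms.

For very small margins, cutting-plane methods are better. Maass and Turán [MT94] observed that they give mistake bounds, and Vaidya's volumetric method [Vai96] gives $O(n\ln(n/\delta))$ mistakes in polynomial time. At $\delta=n^{-1/2}$ this has the same order as the bound for Committee.

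The closest recent work is by Bullins, Guzmán, Martínez-Rubio and Molina [BGMM26]. They determine, up to logarithmic factors, the sequential fat-shattering dimension of linear classes on $\ell_p$ balls. This dimension governs the two-class problem up to a change of scale. Their estimates already have a high-dimensional and a low-dimensional regime. Their upper bounds cover the weight set by smaller uniformly convex balls, and their strategy takes exponential time. Our contributions are the exact leading terms, for any number of classes, and a polynomial-time algorithm that is optimal up to a constant in both regimes and attains the leading term in the first.

We borrow several ideas. The log-determinant potential and shallow cuts come from [Vai96], and Jézéquel, Ostrovskii and Gaillard [JOG22] use a volumetric regularizer for portfolio selection. Our ratio of two determinants is suggested by the convexity of Gaussian mutual information in the noise covariance [DC01]. Our first lower bound places a cube inside a random sign polytope, which is known up to a constant factor [LPRT05]. To get the sharp constant we combine a halfspace estimate in the spirit of [DFM92] with the $\varepsilon$-net approach of [Nas19].

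## 3 Algorithm

We first describe the predictions, the target and the updates. The code and the mistake bound follow.

### 3.1 Prediction scheme

Let $n,k\ge2$, and let $\Delta$ be the set of probability vectors in $\mathbb R^n$. Write $x_i^j$ for the probability that sub-expert $i$ gives to class $j$, and put $x^j=(x_1^j,\dots,x_n^j)$. Like Committee, the algorithm keeps weights $w\in\Delta$ and predicts a class maximizing $x^j\cdot w$.

### 3.2 Target function

The learner is given $\delta\in(0,1]$. We assume there is a $\mu\in\Delta$ such that on every trial, with correct label $\rho$,

$$(x^\rho-x^j)\cdot\mu\ge\delta\qquad\text{for all }j\ne\rho .$$

The bounds are stated in terms of

$$L=\ln(e+n\delta^2),\qquad L'=\ln\Big(e+\frac1{n\delta^2}\Big),\qquad R(\delta)=\frac{1+\delta}2\ln(1+\delta)+\frac{1-\delta}2\ln(1-\delta).$$

The power series of $R$ gives $\delta^2/2\le R(\delta)\le\delta^2(1+\delta^2)/2$. All unspecified constants in this paper are absolute.

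### 3.3 Updates

Set

$$\epsilon=\frac1{100L},\qquad\tau=\epsilon^2,\qquad\kappa=\frac{\delta^2}{\tau^2},\qquad\theta=\frac\kappa{\tau^2},\qquad\beta=\frac{\tau^2}\delta .$$

Then $\kappa\beta=\delta$ and $\kappa\beta^2=\beta\delta=\tau^2$. If $\delta>\tau$, then $\ln n$ is already close to $L$ and we use Committee itself. The new updates are for $\delta\le\tau$, that is, $\kappa\le1$.

The regularizer is

$$\Psi(w)=-\frac1{\tau^2}\sum_i g(w_i/\theta),\qquad g(z)=(1+z)\ln(1+z)-z\ln z .$$

We will use the facts

$$0\le g(z)=\ln(1+z)+z\ln(1+1/z)\le1+\ln(1+z),\qquad g(z)=z\,g(1/z).\tag{1}$$

With $W=\operatorname{diag}(w)$, the Hessian of $\Psi$ is $V^{-1}$, where $V=\kappa W+\tau^2W^2$. Thus $\Psi$ has the curvature of entropy below $\theta$ and of a logarithmic barrier above $\theta$. We write $V_i$ for the diagonal entries of $V$.

The $j$th mistake is stored as a vector $a_j\in[-1,1]^n$ and a step size $\eta_j>0$. After $t$ mistakes, define

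$$s_j(w)=1+\eta_j\,a_j\cdot w,\qquad K_t=\{w\in\Delta: a_j\cdot w\ge0\text{ for all }j\le t\}.$$

Let $B=B_t(w)$ be the $t\times n$ matrix with rows $\eta_ja_j/s_j(w)$. The potential is

$$f_t(w)=\Psi(w)-\sum_{j\le t}\ln s_j(w)+\Gamma_t(w),\qquad \Gamma_t(w)=\ln\frac{\det(I+BVB^\top)}{\det(I+\kappa BWB^\top)} .$$

Call $w$ positive if all its coordinates are. At a positive $w\in K_t$, the first two terms of $f_t$ have Hessian $H_t(w)=V^{-1}+B^\top B$. Step sizes are chosen using

$$q_t(w,a)=a^\top H_t(w)^{-1}a,\qquad\bar q_t(w,a)=\max\{\kappa,q_t(w,a)\}.$$

### 3.4 Volumetric Committee code

**Initialization**

- If $\delta>\tau$, run Committee with $\alpha=\sqrt{(1+\delta)/(1-\delta)}$ in place of the steps below. That is, start with uniform weights. After predicting $\lambda$ when $\rho\neq\lambda$ is correct, multiply each $w_i$ by $\alpha^{x_i^\rho-x_i^\lambda}$ and normalize. For $\delta=1$, this means discarding every $i$ with $x_i^\rho-x_i^\lambda<1$.
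- Otherwise set $t:=0$ and $w^{(0)}:=(1/n,\dots,1/n)$.

**Trials**

- **Instance.** Receive the sub-expert predictions.
- **Prediction.** Output a class $\lambda$ maximizing $x^\lambda\cdot w^{(t)}$.
- **Update.** If the correct label $\rho$ differs from $\lambda$:
  1. Set $b:=x^\rho-x^\lambda$, $\sigma:=-b\cdot w^{(t)}$ and $a_{t+1}:=(b+\sigma\mathbf 1)/(1+\sigma)$.
  2. Set $\eta_{t+1}:=\tau/\sqrt{\bar q_t(w^{(t)},a_{t+1})}$.
  3. Let $w^{(t+1)}$ minimize $f_{t+1}$ on $K_{t+1}$, and increment $t$.

### 3.5 Mistake bound

**Theorem 1** *Under the conditions of section 3.2, Volumetric Committee makes at most*

$$\frac{L+8\ln L+53}{R(\delta)}\;\le\;\frac{2\,(L+8\ln L+53)}{\delta^2}$$

*mistakes. If $n\delta^2\le1$, it also makes only $O(nL')$ mistakes. These guarantees hold for a deterministic implementation whose number of arithmetic operations per trial is polynomial in $n$, $k$ and $\ln(1/\delta)$.*

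As with Committee, the number of classes does not appear in the bounds. We have not optimized the lower-order constants, and the gain over Committee is asymptotic.

### 3.6 Proof of the mistake bound

Until the proof of the theorem itself, assume $\delta\le\tau$. To allow inexact computation, call an update $(a,\eta)=(a_{t+1},\eta_{t+1})$ *admissible* if $\eta>0$ and

$$a\in[-1,1]^n,\qquad a\cdot\mu\ge\delta,\qquad0\le a\cdot w^{(t)}\le\epsilon\delta,\qquad(1-\epsilon)\tau^2\le\eta^2\bar q_t(w^{(t)},a)\le\tau^2 .\tag{2}$$

The updates in the code are admissible because $\sigma\ge0$. The analysis applies to any admissible sequence.

The set $K_t$ contains $\mu$ and the simplex $(1-\delta/2)\mu+(\delta/2)\Delta$. Since $g'(0^+)=\infty$ and the other terms of $f_t$ are smooth on $K_t$, every minimizer is positive. By (2), $\eta_j\le\tau/\sqrt\kappa=\beta$. On $K_t$, the entries of $B$ therefore have absolute value at most $\beta$, and its columns $B_i$ satisfy $\|B_i\|^2\le t\beta^2$.

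Put $t_*=\lfloor(\epsilon\delta)^{-2}\rfloor$ and $\omega=\tau\beta\sqrt t$. For $t\le t_*$,

$$\delta\sqrt t\le1/\epsilon,\qquad\kappa\omega\le\epsilon.\tag{3}$$

For a direction $h$ at a positive point $w\in K_t$, write $u=Bh$, $U=\operatorname{diag}(u)$, and

$$\|h\|_w^2=h^\top H_t(w)h=\sum_ih_i^2/V_i+\|u\|^2 .$$

Unmarked norms are Euclidean. Dots denote derivatives along $w+\gamma h$ at $\gamma=0$.

**Lemma 1** *If $t\le t_*$ and $w\in K_t$ is positive, then $\nabla^2f_t(w)\succeq(1-3\epsilon)H_t(w)$.*

**Proof**: We must show $\ddot\Gamma_t\ge-3\epsilon\|h\|_w^2$. Fix $B=B_t(w)$, so that $B_t(w+\gamma h)=(I+\gamma U)^{-1}B$. Let $W$ vary along the line, and define

$$N=(I+\gamma U)^2+\kappa BWB^\top,\qquad Z=\begin{pmatrix}N&0\\0&W^2\end{pmatrix},\qquad J=\begin{pmatrix}\tau B\\I\end{pmatrix},\qquad\Omega=J^\top Z^{-1}J .$$

Then

$$\Gamma_t=\ln\det(I+\tau^2WB^\top N^{-1}BW)=\ln\det\Omega+2\ln\det W.\tag{4}$$

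The matrix $\Pi=Z^{-1}J\Omega^{-1}J^\top Z^{-1}$ satisfies $0\preceq\Pi\preceq Z^{-1}$, because $Z^{1/2}\Pi Z^{1/2}$ is an orthogonal projection. Differentiating twice gives

$$\frac{d^2}{d\gamma^2}\ln\det\Omega=\operatorname{tr}\big[\Pi(2\dot ZZ^{-1}\dot Z-\ddot Z)\big]-\operatorname{tr}\big[\Pi\dot Z\Pi\dot Z\big]\ge\operatorname{tr}\big[\Pi(\dot ZZ^{-1}\dot Z-\ddot Z)\big].$$

We bound the contributions of the two diagonal blocks at $\gamma=0$. Let $r^2=\sum_ih_i^2/V_i$.

In the second block, $\dot ZZ^{-1}\dot Z-\ddot Z$ equals $\operatorname{diag}(2h_i^2)$. The corresponding diagonal entries of $\Pi$ are

$$\frac{(\Omega^{-1})_{ii}}{w_i^4}\ge\frac1{w_i^4\,\Omega_{ii}}\ge\frac1{w_i^2(1+\omega^2w_i^2)},$$

where we used $N\succeq I$. The term $2\ln\det W$ in (4) contributes $-2\sum_i h_i^2/w_i^2$. Together these give at least

$$-2\sum_i\frac{\omega^2h_i^2}{1+\omega^2w_i^2}\ge-(\kappa\omega+2\tau^2)r^2\ge-(\epsilon+2\tau^2)r^2.\tag{5}$$

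The first inequality holds because $V_i\omega^2/(1+\omega^2w_i^2)\le\kappa\omega/2+\tau^2$.

Let $Q$ be the first diagonal block of $\Pi$, so $0\preceq Q\preceq N^{-1}\preceq I$. With $X=\kappa BWB^\top$, we have $N=I+X$, $\dot N=2U+\dot X$ and $\ddot N=2U^2$. Expanding $(\dot N-NU)^\top N^{-1}(\dot N-NU)\succeq0$ shows that

$$\dot NN^{-1}\dot N-\ddot N\succeq U^2+\dot XU+U\dot X-UXU .$$

The diagonal entries of $X$ are at most $\kappa\beta^2=\tau^2$, so $\operatorname{tr}(QUXU)\le\tau^2\|u\|^2$.

For the cross terms, note that $N\succeq I+\kappa w_iB_iB_i^\top$. Hence

$$\|QB_i\|^2\le B_i^\top N^{-1}B_i\le\min\{t\beta^2,\,1/(\kappa w_i)\}.$$

Use the first bound on the part $\kappa w_i$ of $V_i$ and the second on the part $\tau^2w_i^2$. This gives $\sum_iV_i\|QB_i\|^2\le\tau^2(t+1/\kappa)$. By Cauchy–Schwarz and (3),

$$|\operatorname{tr}(Q\dot XU)|\le\kappa\sum_i|h_i|\,\|UB_i\|\,\|QB_i\|\le\delta\tau\sqrt{t+1/\kappa}\;r\|u\|\le(\epsilon+\tau^2)\,r\|u\| .$$

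The first block therefore contributes at least $-\tau^2\|u\|^2-(\epsilon+\tau^2)\|h\|_w^2$. Adding (5) and using $3\tau^2\le\epsilon$ finishes the proof. $\square$

Define the *length* of a segment $[w,w+h]$ of positive points of $K_t$ to be $\int_0^1\|h\|_{w+\gamma h}\,d\gamma$.

**Lemma 2** *Let $t\le t_*$ and $a\in[-1,1]^n$. On a segment of length at most $2\tau$, the value of $\bar q_t(\cdot,a)$ varies by a factor of at most $e^{4\epsilon}$.*

**Proof**: At any point $w$ of the segment, put $y=H_t^{-1}a$ and $q=q_t(w,a)=\sum_iy_i^2/V_i+\|By\|^2$. Then

$$\dot q=\sum_i\frac{(\kappa+2\tau^2w_i)h_iy_i^2}{V_i^2}+2\sum_ju_j(By)_j^2 .$$

The equation $H_ty=a$ gives $|y_i|/V_i=|a_i-B_i^\top By|\le1+\beta\sqrt{tq}$. We also have

$$\sum_i\frac{|h_iy_i|}{V_i}\le\sqrt q\,\|h\|_w,\qquad\frac{\tau^2w_i|h_i|}{V_i}\le\tau\|h\|_w,\qquad|u_j|\le\|h\|_w.$$

Using $\kappa\le1$ and (3), we get

$$|\dot q|\le\big(\kappa\sqrt q+\delta\sqrt t\,q+2\tau q+2q\big)\|h\|_w\le\frac2\epsilon\max\{\kappa,q\}\,\|h\|_w .$$

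So $\ln\bar q_t$ changes by at most $(2/\epsilon)\cdot2\tau=4\epsilon$ along the segment. $\square$

We measure progress by

$$\Phi_t=f_t(w^{(t)})+\sum_{j\le t}\ln(1+\eta_j\delta).$$

**Lemma 3** *If $t<t_*$, then $\Phi_{t+1}-\Phi_t\ge(1/2-12\epsilon)\tau^2$.*

**Proof**: Abbreviate $w=w^{(t)}$, $w'=w^{(t+1)}$, $a=a_{t+1}$, $\eta=\eta_{t+1}$, $s=s_{t+1}$, $q=q_t(\cdot,a)$ and $\bar q=\bar q_t(\cdot,a)$. By Sylvester's identity and the matrix determinant lemma,

$$f_{t+1}-f_t=-\ln s+D,\qquad D=\ln\frac{s^2+\eta^2q}{s^2+\eta^2q^\circ},\qquad q^\circ=a^\top\big((\kappa W)^{-1}+B^\top B\big)^{-1}a .$$

We have $q^\circ\le q$ and $q^\circ\le\kappa a^\top Wa\le\kappa$. At positive points of $K_{t+1}$ it follows that

$$0\le\ln\frac{s^2+\eta^2\bar q}{s^2+\eta^2\kappa}\le D\le\eta^2\bar q.\tag{6}$$

*The weights move only a little.* By (2), $w\in K_{t+1}$. Take any $v=w+h$ on $[w,w']$ such that $[w,v]$ has length $\ell\le2\tau$, measured with $H_t$. Put $z=\eta|a\cdot h|$. Cauchy–Schwarz and Lemma 2 give

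$$z\le e^{2\epsilon}\tau\|h\|_{w+\gamma h}\quad\text{for all }\gamma\in[0,1],\qquad\text{and so}\qquad z\le e^{2\epsilon}\tau\ell.\tag{7}$$

The derivative of $f_t$ at $w$ in direction $h$ is nonnegative. The derivative of the convex function $f_{t+1}$ at $v$ in direction $h$ is nonpositive. By Taylor's formula, Lemma 1 and $H_{t+1}\succeq H_t$,

$$f_t(v)-f_t(w)\ge(1-3\epsilon)\int_0^1(1-\gamma)\|h\|^2_{w+\gamma h}\,d\gamma,\tag{8}$$

$$f_{t+1}(w)-f_{t+1}(v)\ge(1-3\epsilon)\int_0^1\gamma\,\|h\|^2_{w+\gamma h}\,d\gamma .$$

Adding these and using (6) and (7),

$$(1-3\epsilon)\ell^2\le D(w)-D(v)+\ln\frac{s(v)}{s(w)}\le\tau^2+e^{2\epsilon}\tau\ell .$$

Since $\epsilon\le1/100$, this fails for $\ell=2\tau$. By continuity, the whole segment $[w,w']$ has length less than $2\tau$. From now on take $v=w'$.

*The potential increases.* By (7) and (8), $f_t(w')-f_t(w)\ge(1-7\epsilon)z^2/(2\tau^2)$. By (2), $s(w')\le1+\epsilon\tau^2+z$. Minimizing over $z$,

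$$f_t(w')-f_t(w)-\ln s(w')\ge-\frac{\tau^2}{2(1-7\epsilon)}-\epsilon\tau^2\ge-\Big(\frac12+5\epsilon\Big)\tau^2.\tag{9}$$

Let $\chi=\eta/\beta\in(0,1]$, so that $\eta^2\kappa=\chi^2\tau^2$ and $\eta\delta=\chi\tau^2$. Lemma 2 gives $(1-5\epsilon)\tau^2\le\eta^2\bar q(w')\le2\tau^2$, and (7) gives $s(w')\le1+3\tau^2$. From (6) and the inequality $\ln(A/A')\ge(A-A')/A$,

$$D(w')\ge\frac{\eta^2\bar q(w')-\eta^2\kappa}{1+9\tau^2}\ge(1-5\epsilon-\chi^2)\tau^2-18\tau^4\ge(1-\chi^2-6\epsilon)\tau^2.\tag{10}$$

Finally, $\ln(1+\eta\delta)\ge(\chi-\epsilon)\tau^2$. Adding this to (9) and (10) gives $\Phi_{t+1}-\Phi_t\ge(1/2+\chi-\chi^2-12\epsilon)\tau^2$, and $\chi\ge\chi^2$. $\square$

**Proof of Theorem 1**: *Small margins.* Let $\delta\le\tau$, and suppose $t\le t_*$ mistakes have occurred. By (1), $\Phi_0=-g(n\theta)/\kappa$. Since $\mu\in K_t$, $s_j(\mu)\ge1+\eta_j\delta$ and $\Psi\le0$, we have $\Phi_t\le\Gamma_t(\mu)$.

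The first equality in (4) also holds when some weights are zero. Hadamard's inequality, concavity and (3) therefore give

$$\Gamma_t(\mu)\le\sum_i\ln(1+\omega^2\mu_i^2)\le2\sum_i\ln(1+\omega\mu_i)\le2n\ln\Big(1+\frac\epsilon{\kappa n}\Big)\le\frac{2\epsilon}\kappa\,g(n\theta).$$

The last step holds because $z\ln(1+1/z)$ is increasing and at most $g(z)$, and $\kappa n/\epsilon\le n\theta$. Summing Lemma 3 and using $\kappa\tau^2=\delta^2$,

$$t\le\frac2{\delta^2}\cdot\frac{1+2\epsilon}{1-24\epsilon}\,g(n\theta)\le\frac2{\delta^2}(1+35\epsilon)\,g(n\theta).\tag{11}$$

Now $n\theta=n\delta^2(100L)^8$, so $g(n\theta)\le L+8\ln L+38\le39L$. Thus

$$t\le2(L+8\ln L+52)/\delta^2\le106L/\delta^2<t_* .$$

The count therefore never reaches $t_*$, and (11) holds for the whole run. Since $2/\delta^2\le(1+\delta^2)/R(\delta)$ and $53L\delta^2\le1$, the first bound follows. If $n\delta^2\le1$, then $L<2$, and (1) gives $g(n\theta)\le n\theta(1+L')=O(n\delta^2L')$. Substituting in (11) gives the second bound.

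*Large margins.* For $\delta>\tau$ we use the standard argument. On a mistake, $b=x^\rho-x^\lambda$ satisfies $b\cdot w\le0$, so by convexity $\sum_iw_i\alpha^{b_i}\le\cosh(\ln\alpha)$. The relative entropy $\sum_i\mu_i\ln(\mu_i/w_i)$ is nonnegative, is initially at most $\ln n$, and drops by at least $\delta\ln\alpha-\ln\cosh(\ln\alpha)=R(\delta)$. When $\delta=1$, at most half the weight survives, including the support of $\mu$, so the drop is at least $\ln2=R(1)$.

There are thus at most $\ln(n)/R(\delta)$ mistakes, and $\ln n\le L+2\ln(1/\delta)\le L+4\ln(100L)$. If also $n\delta^2\le1$, then $L$ and $1/\delta$ are bounded, and the count is $O(1)$.

*Running time.* Only $\delta\le\tau$ needs comment. The bounds above give $t=O(n\ln(e/\delta))$. On $K_t$, the function $f_t$ is bounded by a polynomial in $n$ and $1/\delta$. It is strongly convex by Lemma 1, since $H_t\succeq I/2$. Also, $K_t$ contains a translate of $(\delta/2)\Delta$. The ellipsoid method therefore finds $\hat w\in K_t$ with $\|\hat w-w^{(t)}\|_1\le\nu$ in a number of operations polynomial in $n$, $\ln(1/\delta)$ and $\ln(1/\nu)$.

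Predict with $\hat w$, and on a mistake use $\sigma=\nu-b\cdot\hat w$. For $\nu\le\epsilon\delta/2$, the first three conditions of (2) hold. The identity

$$q_t(w,a)=a^\top Va-a^\top VB^\top(I+BVB^\top)^{-1}BVa$$

shows that $q_t$ is Lipschitz on $K_t$, with a constant polynomial in $n$ and $1/\delta$. An inverse-polynomial $\nu$ thus determines $\bar q_t(w^{(t)},a)\ge\kappa$ to relative error $\epsilon/4$. This suffices to choose $\eta$ satisfying the last condition of (2). $\square$

## 4 The optimal mistake bound

Let $M(n,k,\delta)$ be the least worst-case number of mistakes of any deterministic learner under the conditions of section 3.2. We place no restriction on its running time or on the form of its predictions.

**Theorem 2** *For all $n,k\ge2$ and $0<\delta\le1$,*

$$M(n,k,\delta)=\begin{cases}\dfrac{L\pm O(\ln L)}{R(\delta)}&\text{if }n\delta^2\ge1,\\[3mm](n-1)\,\dfrac{L'\pm O(\ln L')}{\ln4}&\text{if }n\delta^2\le1.\end{cases}$$

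*Moreover, $M=\Theta(L/\delta^2)$ throughout the first range and $M=\Theta(nL')$ throughout the second.*

The lower bounds use only two of the classes, which we label $\pm1$. We present a vector $b\in[-1,1]^n$ by letting sub-expert $i$ give these classes probabilities $(1\pm b_i)/2$. If $y\,b\cdot\mu\ge\delta$, then label $y$ beats every other class by at least $\delta$, including the unused classes.

### 4.1 Many sub-experts

**Lemma 4** *Suppose $L$ exceeds a sufficiently large constant and $T$ is an integer with $4\le\delta^2T\le2L$. If $\xi$ is uniform on $\{\pm1\}^T$ and $\|p\|_1=1$, then*

$$\Pr(p\cdot\xi\ge\delta)\ge L^{-3}e^{-TR(\delta)}.$$

**Proof**: By symmetry assume $p\ge0$. Call the probability in question $\pi$, and let $\bar\xi$ be the average coordinate of $\xi$. The standard binomial estimate [CT06, Lemma 17.5.1] gives

$$\Pr(\bar\xi=r)\ge e^{-TR(r)}/\sqrt{2T}\quad\text{for each attainable value }r.\tag{12}$$

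First let $\delta\ge1/4$, so $T\le32L$. Let $r$ be the least attainable value with $r\ge\delta$. By convexity,

$$R(r)-R(\delta)\le R(1)-R(1-2/T)\le\ln(eT)/T.$$

If $\bar\xi=r$, the inner products of $p$ with the $T$ cyclic shifts of $\xi$ average to $r$, so one of them is at least $\delta$. Hence $\pi\ge\Pr(\bar\xi=r)/T=\Omega(L^{-5/2}e^{-TR(\delta)})$, which suffices.

Now let $\delta<1/4$. If $\|p\|\ge2\delta$, the Paley–Zygmund inequality and $\mathbb E(p\cdot\xi)^4\le3\|p\|^4$ give $\pi\ge3/32$.

Otherwise put $\delta'=(1+1/L)\delta$, and let $E$ be the event $\bar\xi\ge\delta'$. The interval $[\delta',\delta'+4/(\delta T)]$ lies in $[\delta,3\delta]$ and contains at least $1/\delta$ attainable values $r$. The derivative of $R$ is at most $6\delta$ on $[\delta,3\delta]$, so each of these values has $TR(r)\le TR(\delta)+36$. By (12),

$$\Pr(E)=\Omega(L^{-1/2}e^{-TR(\delta)}).$$

Exchangeability gives $\mathbb E[p\cdot\xi\mid E]\ge\delta'$, and Hoeffding's inequality gives $\Pr(p\cdot\xi\ge\delta z)\le e^{-z^2/8}$. Therefore

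$$\frac{\Pr(E)}L\le\frac{\mathbb E(p\cdot\xi-\delta)_+}\delta\le\int_1^\infty\min\{\pi,e^{-z^2/8}\}\,dz\le L\pi+e^{-L^2/8}.$$

Since $TR(\delta)\le2L$, the last term is at most half the left side for large $L$. Again $\pi=\Omega(L^{-5/2}e^{-TR(\delta)})$. $\square$

**Proof of the first formula**: The upper bound is Theorem 1. The lower bound is trivial for bounded $L$, so let $L$ be large and set $T=\lfloor(L-6\ln L)/R(\delta)\rfloor$. Lemma 4 applies to this $T$.

We use the $\varepsilon$-net theorem [BEHW89]. For a probability measure on a finite set and a family of VC dimension $d$, it provides $O((d/\pi)\ln(2/\pi))$ points that meet every member of measure at least $\pi$. Halfspaces in $\mathbb R^T$ have VC dimension $T+1$. So there is a set of

$$O\big(TL^4e^{TR(\delta)}\big)=O\big(e^L/(L\delta^2)\big)=O(n/L)$$

sign vectors meeting every halfspace $\{\xi:p\cdot\xi\ge\delta\}$ with $\|p\|_1=1$. For large $L$ there are at most $n$ of them. By separation, their convex hull contains $[-\delta,\delta]^T$.

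Use these vectors, with repetition, as the columns of a $T\times n$ matrix $A$. Present the rows of $A$ in order, each time choosing a label $y_j\in\{\pm1\}$ that differs from the prediction. The vector $\delta y$ lies in the convex hull, so $A\mu=\delta y$ for some $\mu\in\Delta$. This is a valid target on which the learner makes $T$ mistakes. $\square$

### 4.2 Few sub-experts

Let $d=n-1$. Volumes below are $d$-dimensional, and $\operatorname{vol}\Delta=\sqrt n/d!\ge d^{-d}$. We use three published results.

- A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$ [LV07, Lemma 5.5].
- Every $d$-dimensional central section of a cube $[-1,1]^N$ has volume at least $2^d$ [Vaa79].
- In any election with ranked ballots, there is a set $G$ of at most six candidates such that each other candidate is ranked above all of $G$ by fewer than half the voters [CLRVW25]. For real voter weights, rational approximation gives the same statement with "at most half".

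**Proof of the second formula**: *Lower bound.* We may assume $L'$ is large. The adversary keeps a convex body $P\subseteq\Delta$ of valid targets, starting from $\Delta$. Let $v=\operatorname{vol}P/\operatorname{vol}\Delta$, and let $\Sigma$ be the covariance of a uniform point $w\in P$. Because the Gaussian maximizes entropy for a given covariance, the determinant of $\Sigma$ on $\mathbf 1^\perp$ is at least $(\operatorname{vol}P)^2/(2\pi e)^d$. The arithmetic–geometric mean inequality then gives $\operatorname{tr}\Sigma\ge v^{2/d}/(25n)$.

Averaging over sign vectors, we find $\xi\in\{\pm1\}^n$ for which $\xi\cdot w$ has standard deviation at least $v^{1/d}/(5\sqrt n)$. Let $m\in[-1,1]$ be its median, and present $b=(\xi-m\mathbf 1)/2$. The density of $\xi\cdot w$ is log-concave, so each of the two bodies $P\cap\{\pm b\cdot w\ge\delta\}$ holds at least a fraction

$$\tfrac12\big(1-20\delta\sqrt n\,v^{-1/d}\big)$$

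of the volume of $P$. The adversary keeps one that contradicts the prediction.

While $20\delta\sqrt n\,v^{-1/d}\le1/L'$, each mistake lowers $\ln v$ by at most $\ln2+2/L'$. The number of mistakes is therefore at least

$$\frac{d\,\ln\big(1/(20\delta\sqrt n\,L')\big)}{\ln2+2/L'}\ge d\,\frac{L'-O(\ln L')}{\ln4}.$$

*Upper bound.* We use a halving algorithm that adds at most six constraints per mistake, which keeps the bound independent of $k$. Start with

$$P=\Big\{w:\sum_iw_i=1,\ w_i\ge-1/n\text{ for all }i\Big\},$$

whose volume is $2^d\sqrt n/d!\le(C/n)^d$ for a constant $C$.

On each trial, regard the points $w\in P$ as voters weighted by volume. Each ranks the classes by $x^j\cdot w$, breaking ties by index. Choose $G$ as above, and predict the member of $G$ ranked first within $G$ by the largest volume. After a mistake, add the constraints $(x^\rho-x^j)\cdot w>0$ for $j\in G\setminus\{\rho\}$. At most half the volume survives. This follows from the choice of $G$ if $\rho\notin G$, and from the choice of prediction if $\rho\in G$.

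After $T$ mistakes, form a matrix $A$ whose rows are the vectors $ne_i$ and the at most $6T$ constraint vectors divided by $\delta$. Every row has squared norm at most $n/\delta^2$, since $n\delta^2\le1$. The set $P$ contains $\mu+\{h\in\mathbf 1^\perp:\|Ah\|_\infty<1\}$.

Let $A_0$ be the restriction of $A$ to $\mathbf 1^\perp$. The cube-section theorem and the arithmetic–geometric mean inequality give

$$2^{-T}\Big(\frac Cn\Big)^d\ge\operatorname{vol}P\ge\frac{2^d}{\sqrt{\det A_0^\top A_0}}\ge2^d\Big(\frac{(6T+n)n}{d\delta^2}\Big)^{-d/2}\ge\Big(\frac\delta{\sqrt{6T+n}}\Big)^d .$$

Hence $4^{T/d}=O\big((1+T/d)/(n\delta^2)\big)$, which implies $(T/d)\ln4\le L'+O(\ln L')$. $\square$

### 4.3 The transition

**Proof of the last statement of Theorem 2**: Theorem 1 gives both upper bounds. The two formulas give the lower bounds once $L$ or $L'$ exceeds a suitable constant $L_0$. Otherwise $n\delta^2$ lies between two positive constants, and we need $M=\Omega(n)$.

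If $n\ge e^{L_0}$, raise the margin to $\sqrt{e^{L_0}/n}$. This cannot increase $M$, and the first formula then gives $\Omega(n)$. If $n<e^{L_0}$, the instance $b=(1,-1,0,\dots,0)$ forces one mistake, which suffices. $\square$

Both labels remain available to our adversaries on every trial. Choosing labels by fair coin flips therefore forces half of these lower bounds, in expectation, on any randomized learner.

## 5 Attributes to sub-experts

A linear machine on attributes $z_1,\dots,z_m\in[0,1]$, one of them constant, predicts the class $j$ maximizing $\sum_i\mu_i^jz_i$. As in [Mes99], take the weights to be nonnegative with total sum 1, and suppose the correct class always wins by at least $\delta$. The bound in [Mes99] for this problem is $2\ln(mk)/\delta^2$.

**Theorem 3** *The guarantees of Theorem 1 hold for linear machines with $n=mk$. In particular, the number of mistakes is at most $(2+o(1))\ln(mk\delta^2)/\delta^2$ as $mk\delta^2\to\infty$.*

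**Proof**: We use Mesterharm's transformation. For each pair $(i,j)$, create a sub-expert that gives $(1-z_i)/k$ to every class and a further $z_i$ to class $j$. Under the weights $\mu_i^j$, the differences between class votes equal those of the linear machine. The margin is unchanged, so Theorem 1 applies. $\square$

## 6 Conclusion

Volumetric Committee replaces the $\ln n$ in the bound for Committee by $\ln(n\delta^2)$, up to lower-order terms. It keeps linear-max predictions and runs in polynomial time. Its mistake bound is optimal up to a constant for all parameters, and asymptotically optimal among deterministic learners when $n\delta^2\to\infty$.

Several questions remain. We have not found the exact constant when $n\delta^2$ stays fixed. When $n\delta^2\to0$, our exact leading term comes from a halving algorithm that we do not claim is efficient. Our analysis also assumes a known margin and no noise, and each update solves a convex program. It would be useful to obtain the same bound at a cost per trial closer to that of Committee.
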